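# Following the Leaders Without Curvature: Projection-Free Online Learning from Leaders Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

When the feasible set of an Online Convex Optimization (OCO) problem is strongly convex, a projection-free learner can reach $\widetilde O(\sqrt T)$ regret just by rescaling and mixing *leaders*, the best points in hindsight. We ask what the leaders are worth when the set has no curvature. Consider a learner that is told the leader after each round, and nothing else about a convex set in $\mathbb R^d$. We show that its minimax regret is $\Theta(\sqrt T)$ for $d\le 2$, $\Theta(T^{2/3})$ for $d=3$, and $T^{1-\widetilde\Theta(1/\sqrt d)}$ for larger fixed $d$. Thus, leaders always suffice for a polynomial saving over linear regret, but they give the optimal regret on all convex sets only up to dimension two. One algorithm, gradient descent on the convex hull of the past leaders, attains all the upper bounds. Its analysis in general dimension combines mean-width estimates for non-symmetric convex bodies with an information-theoretic argument across time scales.

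## 1 Introduction

An OCO learner repeatedly picks a point $x_t$ in a convex set $\mathcal C\subset\mathbb R^d$ and pays a convex loss $f_t(x_t)$. Its regret is its total loss minus that of the best fixed point. Online Gradient Descent has regret $O(\sqrt T)$ [Zin03], but it projects onto $\mathcal C$. Projection-free methods instead use a Linear Optimization Oracle (LOO) for $\mathcal C$.

Most of these methods query the oracle at artificial directions, adding noise [KV05] or the gradient of a regularizer [HK12] to the data. Mhammedi's algorithm for strongly convex sets [Mha22] is an exception. Its main component, Follow-The-Scaled-Leader, only asks which point has performed best so far on the linearized losses, and plays a multiple of the answer. Curvature makes these answers stable. For general sets, that paper creates curvature artificially, and the artificial queries return.

This raises a question: *what can be learned from the leaders alone when the set is not curved?* Leaders are all that one has when a solver can only be run on the true history, or when an outside party announces the best action to date. Following the leader has linear regret even on an interval. However, a learner may combine all the leaders it has seen.

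**Contributions.** We determine the minimax regret of such learners up to constants for $d\le3$. For general $d$, we determine the gap between the regret exponent and $1$ up to logarithmic factors in $d$.

- In the plane, curvature is unnecessary. The regret is $O(\sqrt T)$ on every convex set (Theorem 6).
- In three dimensions, the minimax regret is $\Theta(T^{2/3})$ (Theorem 7).
- In dimension $d$, it is $T^{1-\widetilde\Theta(1/\sqrt d)}$ (Theorem 8). This is our main result. Counting well-separated leaders would only give an exponent of the form $1-c/d$.

**Related Works.** The closest work is the Leaders algorithm of Hazan and Koren [HK16], which receives the same feedback as ours. Its regret is $\widetilde O(\sqrt{\Lambda T})$ when at most $\Lambda$ distinct leaders occur; see also [GCGM13]. Already on a planar convex set, $\Lambda$ can equal $T$. Assos et al. [AAD+23] run multiplicative weights on a growing pool of empirical risk minimizers and control it through threshold patterns. Our reduction to ladders in §5 follows this idea. Their agnostic learners, and those of [AHR26], make many oracle calls per round on modified data.

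For the stability of leaders on curved sets, see [HLGS17]. Scaled leaders also arise from the gauge regularizer of [ALLW18]. With one arbitrary LOO query per round, the dimension-free $T^{3/4}$ rate of [HK12] is now known to be optimal [WGKT26, Sin26, Agg26]. Those lower bounds use a dimension that grows with $T$, whereas ours hold in fixed dimension. Table 1 compares these results.

| Setting | Access to $\mathcal C$ | Regret | Reference |
|---|---|---|---|
| General set, dimension-free | One arbitrary query per round | $\Theta(T^{3/4})$ | [HK12, WGKT26] |
| General set, linear losses | Perturbed leaders | $\mathrm{poly}(d)\sqrt T$ | [KV05] |
| $\mu$-strongly convex set | Leaders, with restarts | $\widetilde O(\sqrt{T/\mu})$ | [Mha22] |
| At most $\Lambda$ distinct leaders | Leaders | $\widetilde O(\sqrt{\Lambda T})$ | [HK16] |
| General set, $d\le2$ | Leaders | $\Theta(\sqrt T)$ | Theorem 6 |
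| General set, $d=3$ | Leaders | $\Theta(T^{2/3})$ | Theorem 7 |
| General set, fixed $d$ | Leaders | $T^{1-\widetilde\Theta(1/\sqrt d)}$ | Theorem 8 |

*Table 1: Regret under different kinds of access to the feasible set.*

**Outline.** We define the model in §2 and describe two algorithms in §3. We treat dimensions two and three in §4 and general dimension in §5. Open questions are in §6, and full proofs are in Appendix A.

## 2 Notation and Definitions

Let $\mathbb B$ be the Euclidean unit ball, and let $\mathcal C\subseteq\mathbb B$ be a compact convex set containing the origin. We work with gains, so $-g_t\in\partial f_t(x_t)$, and we assume $\|g_t\|\le1$. Put $G_t=\sum_{s\le t}g_s$. The *leader* after round $t$ is a point $w_t\in\arg\max_{w\in\mathcal C}\langle G_t,w\rangle$, with $w_0=0$. We write
$$F_t=\langle G_t,w_t\rangle,\qquad P_t=\mathrm{conv}(w_0,\dots,w_t),\qquad \mathrm{Reg}_T=F_T-\sum_{t=1}^T\langle g_t,x_t\rangle .$$
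The quantity $\mathrm{Reg}_T$ bounds the regret for convex losses and equals it for linear ones. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

**Definition 1.** A possibly randomized learner is *leader-based* if it chooses $x_t\in P_{t-1}$ using only $T$ and $(g_s,w_s)_{s<t}$. We let $\mathcal R_d(T)$ be the minimax expected regret of such learners. The worst case is over $\mathcal C\subset\mathbb R^d$, the losses, and the choice among tied leaders.

The requirement $x_t\in P_{t-1}$ is forced by feasibility, since the observations are consistent with $\mathcal C=P_{t-1}$.

**Definition 2.** The *Gaussian width* of a set $U$ is $\mathrm{gw}(U)=\mathbb E\sup_{u\in U}\langle\xi,u\rangle$, where $\xi$ is standard Gaussian. Its *polar* is $U^\circ=\{p:\langle p,u\rangle\le1\ \forall u\in U\}$. A convex body is *isotropic* if its uniform distribution has mean zero and identity covariance.

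We use three standard facts [Ver18]. The diameter of $U$ is at most $\sqrt{2\pi}\,\mathrm{gw}(U)$. A linear map multiplies the width by at most its operator norm. Finally, $U$ can be covered by at most $\exp(C\,\mathrm{gw}(U)^2/\rho^2)$ balls of radius $\rho$ (Sudakov's inequality). We also need two deeper results, neither of which assumes symmetry.

**Lemma 3** (E. Milman [Mil15]; Bizeul and Klartag [BK25]). *Every isotropic convex body $U\subset\mathbb R^D$ satisfies, respectively,*
$$\mathrm{gw}(U)\le CD\ln^C(eD)\qquad\text{and}\qquad \mathrm{gw}(U^\circ)\le C\ln^C(eD).$$

## 3 Building Blocks: Two Leader-Based Algorithms

**Scaling the leader.** The full algorithm of [Mha22] also uses the leaders of a restarted history. On curved sets, the leaders of Definition 1 already suffice. The following algorithm is the gauge-regularized method of [ALLW18], and we include it only for comparison.

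**Lemma 4.** *Suppose $\mathcal C$ is $\mu$-strongly convex, so that it contains $\frac{x+y}2+\frac\mu8\|x-y\|^2\mathbb B$ for all $x,y\in\mathcal C$. Let $\theta=\sqrt{2T(1+4/\mu)}$. Then the plays $x_{t+1}=\min\{1,F_t/\theta\}w_t$ satisfy $\mathrm{Reg}_T\le\theta$.*

**Gradient descent on the hull.** Without curvature, we use all past leaders.

> **Algorithm 1** (step size $\eta>0$). Set $x_1=0$. For $t=1,\dots,T$:
> 1. Play $x_t$ and observe $g_t$.
> 2. Get the leader $w_t$ with one LOO call.
> 3. Let $x_{t+1}$ be the point of $P_t$ nearest to $x_t+\eta g_t$.

Step 3 is a quadratic program over stored points and needs no access to $\mathcal C$. The next lemma adapts the tracking bound of [Zin03] to growing sets.

**Lemma 5.** *For all $u_1,\dots,u_T\in\mathbb B$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\Big(F_T-\sum_{t=1}^T\langle g_t,u_t\rangle\Big)+\frac1{2\eta}+\frac{\eta T}2+\frac2\eta\sum_{t<T}\|u_{t+1}-u_t\|+\sum_{t=1}^T\mathrm{dist}(u_t,P_t).\tag{1}$$
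*The term in parentheses equals $\langle G_T,w_T-u_T\rangle+\sum_{t<T}\langle G_t,u_{t+1}-u_t\rangle$.*

Thus, switching the comparator from $u$ to $u'$ after round $t$ has *cost*
$$\tfrac2\eta\|u'-u\|+\langle G_t,u'-u\rangle.\tag{2}$$
Each of our upper bounds comes from choosing a cheap comparator path in hindsight.

## 4 Learning from Leaders in Two and Three Dimensions

As in [Mha22], we compare with the origin until the last round in which $G_t$ is short. It remains to connect the origin to the final leader.

**Warmup: the plane.** The leader may move back and forth along the boundary of $\mathcal C$ many times. The comparator can ignore this and move only when the angle of $G_t$ sets a new record. It then travels at most once around the boundary.

**Theorem 6.** *For $d\le2$, Algorithm 1 with $\eta=T^{-1/2}$ has $\mathrm{Reg}_T\le34\sqrt T$. Hence $\mathcal R_d(T)=\Theta(\sqrt T)$.*

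**Three dimensions.** A third coordinate can give each point a handicap. The adversary can then keep a useful point hidden until it catches up with the leader.

**Theorem 7.** *For $d=3$, Algorithm 1 with $\eta=T^{-1/3}$ has $\mathrm{Reg}_T\le CT^{2/3}$. Moreover, $\mathcal R_3(T)\ge cT^{2/3}$, even for polytopes and oblivious linear losses.*

**Proof Sketch of Theorem 7.** Let $\epsilon=T^{-1/3}$. Going backward in time, we move the comparator to the current leader whenever its distance to the hull reaches $\epsilon$. A move that passes deep inside $\mathcal C$ has nonpositive cost. Any other move, of length $\ell$, uses up a volume of order $\ell\epsilon^2$ in a shell of volume $O(\epsilon)$ around the boundary. So the costly moves have total length $O(1/\epsilon)$.

For the lower bound, we run about $T^{1/3}$ random walks of length $T^{2/3}$. Each costs the learner about $T^{1/3}$. Between two walks, a hidden pair of points catches up with the leader, which makes these costs add up. ∎

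## 5 Learning from Leaders in General Dimension

**Theorem 8.** *There is an absolute constant $C$ such that, for all $d\ge3$ and $T\ge2$,*
$$\frac1{Cd}\,T^{\,1-C\sqrt{(\ln d)/d}}\ \le\ \mathcal R_d(T)\ \le\ C\,T^{\,1-1/(C\sqrt d\,\ln^Cd)}.$$
*Algorithm 1 with $\eta=T^{-1/3}$ attains the upper bound. The lower bound holds for a fixed polytope and a fixed sequence of linear losses, however ties are broken.*

If Algorithm 1 has large regret, then over many consecutive periods the best score grows faster than the score of any earlier leader. The following definition captures this pattern.

**Definition 9.** A *ladder* of length $m$ consists of points $v_1,\dots,v_m\in\mathbb R^d$ and affine functions $a_1,\dots,a_m$ such that
$$\text{(L1)}\quad a_t(v_s)\ge1\ \text{ for } s<t,\qquad\qquad\text{(L2)}\quad\sum_{t=j+1}^sa_t(v_s)\le0\ \text{ for }0\le j<s.$$
Its *size* is $\sum_t\max_s|a_t(v_s)|$. It is *$\beta$-tame* if its size is at most $d^3\beta m$ and $\sum_{t>s}a_t(v_s)\le\beta m$ for every $s$.

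Any indices $0\le s_0<s_1<\dots<s_k\le m$ define a *subladder*, with points $v_{s_i}$ and functions $\sum_{s_{i-1}<t\le s_i}a_t$ for $i\in[k]$. It again satisfies (L1) and (L2). The upper bound in Theorem 8 follows from the fact that size grows superlinearly in length.

**Proposition 10.** *For $d\ge3$, every ladder of length $m\ge2$ in $\mathbb R^d$ has size at least $\frac18m^{1+1/n}$, where $n=C\sqrt d\ln^Cd$.*

We prove this by iterating our main technical lemma.

**Lemma 11** (Halving). *For $d$ larger than an absolute constant, there is $n\le\sqrt d\ln^Cd$ such that every $\beta$-tame ladder of length $m\ge2^n$ has a $\beta/2$-tame subladder of length at least $2^{-n}m$.*

**Proof Sketch of Lemma 11.** Take $\beta=1$. By (L1), later functions are nonnegative on the hull of earlier points. We find an interval over which a weighted volume of this hull at most doubles. There, Lemma 3 represents the functions and the points by sets of Gaussian width $1$ and $\widetilde O(d)$.

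We then inspect $\nu$ nested time scales. At a typical scale, suitable averages of the points move by only $\widetilde O(d/\nu)$. The smoothed distribution of the functions changes by only $\widetilde O(1/\nu)$ in relative entropy. Now (L2) says that the points move in a direction favored by the current functions, while (L1) limits how much the next functions can oppose that direction. Since both groups have nearly the same distribution, a telescoping sum bounds the typical value of $a_t(v_s)$ at that scale by $\widetilde O(d/\nu^2)$. This is small once $\nu$ slightly exceeds $\sqrt d$. ∎

The lower bound comes from a low-rank matrix with a similar pattern.

**Proposition 12.** *For all integers $p,m\ge1$, there are vectors $\alpha_t,\beta_s$ ($s,t\in[m]$), of dimension at most $Cp^2\ln(2p)$ and norm at most $Cp\,m^{1/p}$, such that $M(t,s)=\langle\alpha_t,\beta_s\rangle$ satisfies*
$$M(t,s)\le0\ \text{ for }s<t,\qquad\sum_{t=j+1}^sM(t,s)\ge\frac{s-j}4\ \text{ for }0\le j<s.$$

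The construction compares $s$ and $t$ by hashing their binary prefixes, as in protocols for Greater-Than [Nis93]. Collisions only help the first inequality, and the second need only hold on average, so $O(p)$ hash values per digit suffice. We reuse coordinates every $O(p\ln p)$ digits, as in Assouad's embedding [Ass83]. The resulting cross terms are corrected in the manner of a rough-path lift [LyV07].

## 6 Discussion

On strongly convex sets, leaders give dimension-free $\sqrt T$ regret. On general sets they give $\sqrt T$ regret only up to dimension two. In a large fixed dimension they cannot even give the $T^{3/4}$ rate of Online Frank–Wolfe. In this sense, general projection-free methods must query more than the leaders.

Our results concern information, and we have not optimized the running time of Algorithm 1. The exact exponent for each $d\ge4$ remains open, as does the power of $\ln d$ in Theorem 8. Finally, our lower bounds do not cover learners that can also request the leader of a suffix of the history, as the restarts in [Mha22] do.

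## Appendix A: Proofs

### A.1 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $z_t=\min\{1,F_t/\theta\}$, and let $\gamma_{\mathcal C}$ be the gauge of $\mathcal C$. The point $z_tw_t$ maximizes $\langle G_t,x\rangle-\frac\theta2\gamma_{\mathcal C}(x)^2$ over $\mathcal C$. The be-the-leader inequality therefore gives $\mathrm{Reg}_T\le\theta/2+\sum_t\|x_{t+1}-x_t\|$.

With $\ell=\|w_t-w_{t-1}\|$, strong convexity and the optimality of $w_{t-1}$ give
$$\tfrac\mu4\|G_t\|\ell^2\le\langle G_t,w_t-w_{t-1}\rangle\le\langle g_t,w_t-w_{t-1}\rangle\le\ell.$$
Since $z_t\le\|G_t\|/\theta$, we get $\|x_{t+1}-x_t\|\le|z_t-z_{t-1}|+z_t\ell\le(1+4/\mu)/\theta$. ∎

**Proof of Lemma 5.** Let $y=x_t+\eta g_t$. As $x_t\in P_t$, we have $\|y-x_{t+1}\|\le\eta$. The optimality condition for $x_{t+1}$ then gives $\langle y-x_{t+1},x_{t+1}-u_t\rangle\ge-\eta\,\mathrm{dist}(u_t,P_t)$. Hence
$$\|x_{t+1}-u_t\|^2-2\eta\,\mathrm{dist}(u_t,P_t)\le\|y-u_t\|^2\le\|x_t-u_t\|^2-2\eta\langle g_t,u_t-x_t\rangle+\eta^2.$$
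Sum over $t$, using $\|x_{t+1}-u_{t+1}\|^2-\|x_{t+1}-u_t\|^2\le4\|u_{t+1}-u_t\|$. This proves (1). The last claim is summation by parts. ∎

### A.2 Proof of Theorem 6

Random signs on $[-1,1]$ give the lower bound. For the upper bound, we may assume $d=2$ and $T\ge4$. Let $\tau\ge0$ be the last round with $\|G_\tau\|\le\sqrt T$, and set $u_t=0$ for $t\le\tau$. If $\tau=T$, then (1) is at most $2\sqrt T$.

Otherwise, consecutive vectors among $G_{\tau+1},\dots,G_T$ make an angle of at most $\delta=2/\sqrt T$. Let $\tau'$ be the first round after $\tau$ in which the angle between $G_t$ and $G_T$ is at most $\delta$. For $\tau<t\le\tau'$, let $\phi_t$ be the polar angle of $G_t$ measured from $G_T$.

If $\tau'>\tau+1$, the direction of $G_T$ is neither reached nor crossed in these rounds. So we may take $\phi_t\in(0,2\pi)$ with $|\phi_t-\phi_{t-1}|\le\delta$, and orient the plane so that $\phi_{\tau'}\ge2\pi-\delta$. In either case, the rounds in which $\phi_t$ reaches a new maximum are $\tau+1=t_1<\dots<t_k=\tau'$. For $t>\tau$, let $u_t=w_{t_j}$, where $t_j$ is the last of these rounds with $t_j\le t$. Then $u_t\in P_t$.

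The points $w_{t_j}$ lie in cyclic order on the boundary of $\mathcal C$, so $\sum_{j\ge2}\|w_{t_j}-w_{t_{j-1}}\|\le2\pi$. For $j\ge2$,
$$\phi_{t_j-1}\le\phi_{t_{j-1}}<\phi_{t_j}\le\phi_{t_j-1}+\delta.$$
So $G_{t_j-1}$ is within angle $\delta$ of a direction in which $w_{t_{j-1}}$ is optimal. This gives
$$\langle G_{t_j-1},w_{t_j}-w_{t_{j-1}}\rangle\le T\delta\|w_{t_j}-w_{t_{j-1}}\|.$$
By (2), these switches cost at most $8\pi\sqrt T$ in total. The switch from the origin costs at most $3\sqrt T$. The same angle argument gives $\langle G_T,w_T-w_{\tau'}\rangle\le2T\delta=4\sqrt T$. Lemma 5 now yields $\mathrm{Reg}_T\le(8+8\pi)\sqrt T$. ∎

### A.3 Proof of Theorem 7

**Upper bound.** Let $\epsilon=\eta=T^{-1/3}$. Let $\tau\ge0$ be the last round with $\|G_\tau\|\le\epsilon^{-2}$, and set $u_t=0$ for $t\le\tau$. We may assume $\tau<T$. Interpolate the leaders linearly to a curve $w(s)$, $s\in[0,T]$, and put $P(s)=\mathrm{conv}\,w([0,s])$.

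Set $s_0=T$. Given $s_j$, let $v_j=w(s_j)$ and $t_j=\lfloor s_j\rfloor$, and let $s_{j+1}$ be the smallest $s\ge0$ with $\mathrm{dist}(v_j,P(s))\le\epsilon$. Stop at the first $k$ with $s_{k+1}<\tau+1$. For $1\le j\le k$, continuity gives $\mathrm{dist}(v_{j-1},P(s_j))=\epsilon$. Thus $\ell_j:=\|v_j-v_{j-1}\|\in[\epsilon,2]$, and the process terminates because the curve has finite length.

Let $u_t=v_k$ on $(\tau,t_k]$, and let $u_t=v_j$ on $(t_{j+1},t_j]$ for $j<k$. Then $\mathrm{dist}(u_t,P_t)\le\epsilon$ and $u_T=w_T$. Lemma 5 gives
$$\mathrm{Reg}_T\le CT^{2/3}+\sum_{j=1}^k\Big(\frac{2\ell_j}\epsilon-\Delta_j\Big),\qquad\Delta_j=\langle G_{t_j},v_j-v_{j-1}\rangle.$$
Since $\langle G_t,w_t-w_{t+1}\rangle\le\langle-g_{t+1},w_t-w_{t+1}\rangle\le2$, we have $\langle G_{t_j},v_j\rangle\ge F_{t_j}-2$. Hence $\Delta_j\ge-2$, and each summand is at most $4\ell_j/\epsilon$. Let $S$ index the positive summands. It suffices to show that $\sum_{j\in S}\ell_j\le C/\epsilon$.

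Let $y$ be the point of $P(s_j)$ nearest to $v_{j-1}$, and let $e=(v_{j-1}-y)/\epsilon$. The height $h(x)=\langle e,x-y\rangle$ is nonpositive on $P(s_j)$. Write $y$ as a convex combination of $v_j$ and the leaders $w_t$ with $t<s_j$. By the minimality of $s_j$, the weight of $v_j$ is positive. Therefore $h(v_j)=0$, while $h(v_{j-1})=\epsilon$.

Take the half of the segment $[v_j,v_{j-1}]$ that contains $v_{j-1}$, translate it by $\frac34\epsilon e$, and let $R_j$ be its open $\epsilon/4$-neighborhood. Then $R_j\subseteq P(s_{j-1})+\epsilon\mathbb B$. Also $h>\epsilon$ on $R_j$, so $R_j$ misses $P(s_j)+\epsilon\mathbb B$. The sets $R_j$ are therefore disjoint, and $\mathrm{vol}(R_j)\ge\pi\ell_j\epsilon^2/32$.

If $j\in S$, then $\Delta_j<4/\epsilon$. So $\langle G_{t_j},x\rangle\ge F_{t_j}-6/\epsilon$ on $[v_j,v_{j-1}]$. As $\|G_{t_j}\|>\epsilon^{-2}$, this segment is within $6\epsilon$ of a supporting plane of $\mathcal C$. Thus $R_j$ lies in the $7\epsilon$-neighborhood of the boundary of $\mathcal C$. This neighborhood has volume at most $C\epsilon$, by the monotonicity of surface area for convex sets. Hence $\sum_{j\in S}\ell_j\le C/\epsilon$.

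**Lower bound.** We may assume $T\ge9$. Let $m=\lfloor(T/9)^{1/3}\rfloor$. The first $6m^3$ rounds have $g_t=e_3$. They are followed by $m$ stages, each with two phases:

- a *drift* of $2m^2$ rounds with $g_t=e_2$;
- a *walk* of $m^2$ rounds, with independent uniform $g_t=\pm e_1$ until the displacement in this phase reaches $\pm m$, and $g_t=0$ afterwards.

Any remaining rounds have $g_t=0$. Write $(X,Y)$ for the first two coordinates of $G_t$. Let $(X_i,Y_i)$ be their value at the end of drift $i$, and let $X_{m+1}$ be the final value of $X$. With $y_i=i/(2m)$, define $\Phi_0=0$ and
$$\Phi_i^\pm(X,Y)=\Phi_{i-1}(X_i,Y_i)\pm\tfrac14(X-X_i)+y_i(Y-Y_i),\qquad\Phi_i=\max\{\Phi_i^+,\Phi_i^-\}.$$
Since $|X_{i+1}-X_i|\le m$ and $Y_i=2m^2i$, we have $|\Phi_i^\pm(0,0)|\le3m^3$. So the points
$$v_i^\pm=\big(\pm\tfrac14,\ y_i,\ \Phi_i^\pm(0,0)/(6m^3)\big)$$
lie in $\mathbb B$. Let $\mathcal C$ be the convex hull of these points and the origin. After the initial rounds, the score $\langle G_t,v_i^\pm\rangle$ equals $\Phi_i^\pm(X,Y)$.

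For $i\ge2$,
$$\Phi_i-\Phi_{i-1}=\tfrac14\big(|X_i-X_{i-1}|+|X-X_i|-|X-X_{i-1}|\big)+\frac{Y-Y_i}{2m}.$$
This is at most $m/2-m$ when $Y\le Y_{i-1}$. During drift $i$ we have $X=X_i$, so it stays negative until that drift ends. Likewise, $\Phi_1<0$ until the first drift ends. In particular, every $v_i^\pm$ has a negative third coordinate, and the origin leads in the initial rounds.

Consequently, $v_i^\pm$ cannot lead before the end of drift $i$. By that time it is determined by the past gains. With lexicographic tie-breaking, the leaders thus reveal nothing about future signs.

The learner gains nothing in the initial rounds, nothing in expectation during the walks, and at most $2m^2y_{i-1}$ in drift $i$. The best final score is at least
$$\Phi_m(X_{m+1},Y_m)=\sum_{i=1}^m\big(2m^2y_{i-1}+\tfrac14|X_{i+1}-X_i|\big).$$
Let $Z=X_{i+1}-X_i$. Its second moment is the expected number of nonzero steps, which is at least $m^2\,\mathbb P(|Z|<m)$. It is also at least $m^2\,\mathbb P(|Z|=m)$. Hence $\mathbb E|Z|\ge\mathbb EZ^2/m\ge m/2$. The expected regret is at least $m^2/8$, and some fixed choice of the signs attains this. ∎

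### A.4 Proof of Lemma 11

Throughout this subsection, $d$ is sufficiently large. We write $x\lesssim y$ if $x\le y\ln^Cd$ for an absolute constant $C$. Divide the functions $a_t$ by $\beta$, so that the tameness bounds hold with $\beta=1$. From (L1), we use only that $a_t(v_s)>0$ for $s<t$. For weights $(r_t)$, we write $r(A)=\sum_{t\in A}r_t$.

We need two lemmas. The first provides good coordinates.

**Lemma 13.** *If $m\ge d^3$, there are an interval $J\subseteq[m]$ with $|J|\ge m/d^2$, weights $r_t\ge1$, and Euclidean vectors $p_t,z_s$ with $\|p_t\|\le1$, such that for all $s,s',t\in J$,*
$$a_t(v_s)-a_t(v_{s'})=r_t\langle p_t,z_{s'}-z_s\rangle,\qquad|a_t(v_s)|\le d^2r_t.\tag{3}$$
*Moreover, $r(J)\lesssim|J|$, $\mathrm{gw}\{p_t:t\in J\}\le1$, and $\mathrm{gw}\{z_s:s\in J\}\lesssim d$.*

**Proof.** Identify the affine hull of the points with $\mathbb R^{D-1}$, where $2\le D\le d+1$. We regard an affine function of $v$ as a linear function of $(1,v)\in\mathbb R^D$. Let $V=\mathrm{conv}(v_1,\dots,v_m)$. For $\tau\in[m]$, put
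$$K_\tau=\mathrm{conv}(v_1,\dots,v_\tau)+\frac{V-V}{2d^3},\qquad a_t'=a_t+\frac{\max_s|a_t(v_s)|}{d^3},\qquad b_\tau=1+\frac1m\sum_{t>\tau}a_t'.$$
On $K_\tau$, we have $a_t'\ge0$ for all $t>\tau$, and tameness gives $1\le b_\tau\le4$. So the truncated cones
$$U_\tau=\{\lambda(1,v):v\in K_\tau,\ 0\le\lambda\le1/b_\tau(v)\}$$
are convex bodies that increase with $\tau$. Their volumes are $\mathrm{vol}(U_\tau)=\frac1D\int_{K_\tau}b_\tau^{-D}$.

The set $K_m$ lies in a translate of $(2d^3+1)K_1$, so $\mathrm{vol}(U_m)\le(8d^3+4)^D\,\mathrm{vol}(U_1)$. Let $N=\lceil D\log_2(8d^3+4)\rceil$. Among $N$ consecutive intervals of length $\lfloor(m-1)/N\rfloor$ in $(1,m]$, some $J=(\tau,\tau']$ has $\mathrm{vol}(U_{\tau'})\le2\,\mathrm{vol}(U_\tau)$. Its length is at least $m/(2N)\ge m/d^2$.

Let $z$ be uniform on $U_\tau$, with mean $\bar z$. Almost surely, $0<b_{\tau'}(z)\le b_\tau(z)\le1$. The volume formula and Bernoulli's inequality give
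$$2\ge\mathbb E\Big(\frac{b_\tau(z)}{b_{\tau'}(z)}\Big)^D\ge1+D\,(b_\tau-b_{\tau'})(\bar z).$$
Therefore $\sum_{t\in J}a_t'(\bar z)\le m/D\lesssim|J|$.

Choose the inner product in which $U=U_\tau-\bar z$ is isotropic, and use it to identify linear functions with vectors. For $t\in J$, the function $a_t'$ is nonnegative on $U_\tau$, so $-a_t'\in a_t'(\bar z)U^\circ$. Let $\omega=\sqrt{2\pi}\,\mathrm{gw}(U^\circ)$, which is $\lesssim1$ by Lemma 3. Set
$$r_t=1+\omega a_t'(\bar z),\qquad p_t=-a_t'/r_t\in U^\circ/\omega,\qquad z_s=(1,v_s).$$
This gives the identity in (3) and all the claims about $r_t$ and $p_t$.

By Chebyshev's inequality and the volume ratio, every one-dimensional marginal of $U_{\tau'}-\bar z$ gives mass at least $3/8$ to $[-2,2]$. A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ [LoV07, Lemma 5.5]. So these marginals have standard deviation at most $11$. Thus $U_{\tau'}$ is a translate of the image of an isotropic body under a map of norm at most $11$. Lemma 3 gives $\mathrm{gw}(U_{\tau'})\lesssim d$.

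All $z_s$ with $s\le\tau'$ lie in $4U_{\tau'}$, so their width and diameter are $\lesssim d$. Finally, $a_t(v_t)\le0\le a_t(v_{t-1})$. Hence $|a_t(v_s)|$ is at most $r_t$ times this diameter. ∎

For a distribution $P$, let $P^\sigma$ be its convolution with $N(0,\sigma^2\mathrm{Id})$. Define
$$\mathcal D(P\|P')=\int_{d^{-2}}^1\mathrm{KL}(P^\sigma\|P'^\sigma)\,d\sigma.$$
We write $\mathsf I$ for mutual information and $x_\pm=\max\{\pm x,0\}$. Part (i) of the next lemma is known; see [Mou23] for a stronger statement.

**Lemma 14.** *Let $P,P'$ be finitely supported distributions on the unit ball.*

*(i) If $p\sim P$ and $\xi$ is an independent standard Gaussian, then $\mathsf I(p;p+\sigma\xi)\le\mathrm{gw}(\mathrm{supp}\,P)/\sigma$.*

*(ii) For every vector $u$,*
$$\mathbb E_P\langle p,u\rangle_+\le\tfrac54\,\mathbb E_{P'}\langle p,u\rangle_++C\sqrt{\ln d}\,\|u\|\big(\mathcal D(P\|P')+1/d\big).$$
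*The same bound holds with the two expectations exchanged.*

**Proof.** (i) Let $Y=\lambda p+\xi$. The I-MMSE formula [GSV05] states that $\frac{d}{d\lambda}\mathsf I(p;Y)=\lambda\,\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(p\mid Y)$. The Jacobian of $y\mapsto\mathbb E[p\mid Y=y]$ is $\lambda\,\mathrm{Cov}(p\mid Y=y)$. By Gaussian integration by parts, the derivative therefore equals $\mathbb E\langle\xi,\mathbb E[p\mid Y]\rangle\le\mathrm{gw}(\mathrm{supp}\,P)$. Integrate from $0$ to $1/\sigma$.

(ii) Assume $\|u\|=1$ and let $Z=\langle\cdot,u\rangle$. For $x\in[1/d,1]$, take $\sigma=x/(20\sqrt{2\ln d})$. The noise in $Z$ exceeds $x/20$ with probability at most $1/d$, and likewise for its negative.

Let $\chi=\mathrm{KL}(P^\sigma\|P'^\sigma)$. Since $\int(\sqrt{dP^\sigma}-\sqrt{dP'^\sigma})^2\le\chi$, every event $E$ satisfies
$$P^\sigma(E)\le\big(\sqrt{P'^\sigma(E)}+\sqrt\chi\big)^2\le1.1\,P'^\sigma(E)+11\chi.$$
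Taking $E=\{Z>0.95x\}$ gives
$$P(Z>x)\le1.1\,P'(Z>0.9x)+11\chi+3/d.$$
Integrate over $x$, using $1.1/0.9<5/4$. The range $x<1/d$ adds at most $1/d$. The Hellinger bound is symmetric, so the reverse inequality follows in the same way. ∎

**Proof of Lemma 11.** Let $\nu=\lceil\sqrt d\ln^{C_0}d\rceil\le d$ and $\varepsilon=d/\nu^2\ge1/d$. We fix the constant $C_0$ at the end; the constants hidden in $\lesssim$ do not depend on it. Define $n$ by $2^n=d^{7\nu}$.

Apply Lemma 13, and shorten $J$ by at most half so that $d^{6\nu}$ divides $|J|$. Split $J$ into $k=d^6$ equal intervals, called its *children*, and repeat this for $\nu$ levels.

*Step 1: choosing a scale.* By Sudakov's inequality, we can partition $J$ into at most $e^{\nu/1000}$ *classes* such that the vectors $z_s$ of each class lie in a ball of radius $\lesssim d/\sqrt\nu$. Let $s$ be uniform in $J$, let $\kappa$ be its class, and let $J_i$ be its interval at level $i$. The chain rule and the orthogonality of martingale increments give
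$$\sum_{i<\nu}\mathsf I(\kappa;J_{i+1}\mid J_i)\le\frac\nu{1000},\qquad\sum_{i<\nu}\mathbb E\big\|\mathbb E[z_s\mid\kappa,J_{i+1}]-\mathbb E[z_s\mid\kappa,J_i]\big\|^2\lesssim\frac{d^2}\nu.$$

For $A\subseteq J$, let $\pi_A$ be the law of $p_t$ when $t\in A$ is drawn with probability proportional to $r_t$. Write $\mathbb E_A$ for expectation over $p\sim\pi_A$. For $t$ drawn in this way from $J$, apply the chain rule to the information that $p_t+\sigma\xi$ carries about the intervals containing $t$. By Lemma 14(i), integrating over $\sigma$ gives
$$\sum_{I}\ \sum_{I'\text{ child of }I}\frac{r(I')}{r(J)}\,\mathcal D(\pi_{I'}\|\pi_I)\le2\ln d,$$
where $I$ ranges over the intervals at levels $0,\dots,\nu-1$.

Choose a level uniformly, and then an interval at that level uniformly. Apply Markov's inequality with factor $5$ to four quantities. This gives an interval $I$, with children $I_1,\dots,I_k$, such that
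$$\frac{r(I)}{|I|}\lesssim1,\qquad\mathsf I(\kappa;j)\le\frac1{200},\qquad\mathbb E\|y_{\kappa,j}-y_\kappa\|^2\lesssim\frac{d^2}{\nu^2},\qquad\sum_j\frac{r(I_j)}{|I|}\mathcal D(\pi_{I_j}\|\pi_I)\lesssim\frac1\nu.\tag{4}$$
Here $s$ is now uniform in $I$, and $\kappa$ and $j$ are its class and child. The means are $y_{\kappa,j}=\mathbb E[z_s\mid\kappa,j]$ and $y_\kappa=\mathbb E[z_s\mid\kappa]$.

The *cell* $(\kappa,j)$ consists of the indices of class $\kappa$ in $I_j$. Call it *good* if it is nonempty, $\|y_{\kappa,j}-y_\kappa\|\le\rho$, and $r(I_j)\le d|I_j|$. By (4), we can choose $\rho\lesssim d/\nu$ so that the cell of $s$ is good with probability at least $0.95$. By Pinsker's inequality, the law of $(\kappa,j)$ is within total variation $0.05$ of the product of its marginals. So good cells have probability at least $0.9$ under the product law.

Put $Q=d^2$ and $h=|I|/Q$, which is the total length of $d^4$ children. If $(\kappa,j)$ is good, then (3) gives
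$$\sum_{t\in I_j}|a_t(v_s)|\le h/d\qquad\text{for all }s\in J.\tag{5}$$

*Step 2: telescoping along a chain.* Fix a class $\kappa$ and a residue modulo $d^4$. Let $j_0<\dots<j_q$ be the indices with this residue whose cells are good, so that $q<Q$. Suppose $q\ge1$. Let $\bar v_i$ be the mean of $v_s$ over the cell $(\kappa,j_i)$. For $0\le i<q$, define
$$A_i=\bigcup_{j_i<j\le j_{i+1}}I_j,\qquad Z_i=\langle p,\,y_{\kappa,j_{i+1}}-y_{\kappa,j_i}\rangle,\qquad\alpha_i=\frac1{r(A_i)}\sum_{t\in A_i}a_t(\bar v_i)\ge0.$$
Note that $r(A_i)\ge h$. We claim that
$$\sum_{i<q}\alpha_i\lesssim Q\varepsilon.\tag{6}$$

For $s\in I_{j_{i+1}}$, the terms of $\sum_{t\in A_i}a_t(v_s)$ with $t\le s$ have a nonpositive sum by (L2). The others contribute at most $h/d$ by (5). Averaging over the cell and using (3), we get
$$\alpha_i\le\mathbb E_{A_i}Z_i+1/d.\tag{7}$$
Next, let $i+1<q$ and $t\in A_{i+1}$. By (3), the value of $Z_i$ at $p_t$ is $(a_t(\bar v_i)-a_t(\bar v_{i+1}))/r_t$. Both terms are nonnegative by (L1), so
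$$\mathbb E_{A_{i+1}}(Z_i)_-\le\alpha_{i+1}.\tag{8}$$

Let $e_i$ be the error term of Lemma 14(ii) for the pair $(\pi_{A_i},\pi_I)$ and $\|u\|=2\rho$. Convexity of relative entropy, $r(A_i)\ge h$, and (4) give
$$\sum_i\mathcal D(\pi_{A_i}\|\pi_I)\le\frac1h\sum_jr(I_j)\,\mathcal D(\pi_{I_j}\|\pi_I)\lesssim\frac Q\nu.$$
Hence $\sum_ie_i\lesssim\frac d\nu\big(\frac Q\nu+\frac Qd\big)\lesssim Q\varepsilon$.

Apply Lemma 14(ii) to the positive and negative parts of $Z_i$:
$$\mathbb E_{A_i}Z_i\le\tfrac54\mathbb E_I(Z_i)_+-\tfrac45\mathbb E_I(Z_i)_-+2e_i=\tfrac54\mathbb E_IZ_i+\tfrac9{20}\mathbb E_I(Z_i)_-+2e_i.$$
The same lemma and (8) give $\mathbb E_I(Z_i)_-\le\frac54\alpha_{i+1}+e_{i+1}$ for $i+1<q$. For the last index, $\mathbb E_I(Z_{q-1})_-\le2\rho$. The sum $\sum_i\mathbb E_IZ_i$ telescopes and is at most $2\rho$. Summing (7) therefore yields
$$\sum_i\alpha_i\le\frac9{16}\sum_i\alpha_i+4\rho+3\sum_ie_i+\frac Qd.$$
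Since $\rho\le d=Q/d\le Q\varepsilon$, this proves (6).

*Step 3: extracting the subladder.* Let $\phi(s)=\frac1h\sum_{t=s+1}^{s+h}a_t(v_s)\ge0$, with $\phi(s)=\infty$ if $s+h\notin I$. For $i<q$, (5) and (L1) show that the mean of $\phi$ over the cell $(\kappa,j_i)$ is at most
$$\frac1d+\alpha_i\,\frac{r(A_i)}h.$$
We have $\sum_ir(A_i)/h\lesssim Q$ by (4). Apply Markov's inequality to this sum and to (6). For some $\varepsilon'\lesssim\varepsilon$, all but $Q/10$ of the good cells in the chain, counting the last one as an exception, have mean $\phi$ at most $\varepsilon'$. This also holds trivially for chains with at most one cell.

Under the product law, $j$ is uniform and independent of $\kappa$, and each residue has $Q$ indices. So cells with mean $\phi$ at most $\varepsilon'$ have probability at least $0.8$ under the product law, and at least $3/4$ under the true law. By Markov's inequality within each cell, at least half of the indices $s\in I$ have $\phi(s)\le3\varepsilon'$. Call these indices *light*.

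Split $I$ into $Q$ intervals of length $h$. At least a third of them contain $h/4$ or more light indices. One of these, $H$, also has $r(H)\le4r(I)/Q\lesssim h$. Take the subladder defined by $s_0=\min H-1$ and the light indices of $H$. Its length satisfies $m'\ge h/4\ge d^{-7\nu}m$.

By (3), its size is at most $d^2r(H)\le d^3m'/2$. At each of its points, the sum of the later functions is at most $3\varepsilon'h\le12\varepsilon'm'$. Since $\varepsilon'\lesssim\ln^{-2C_0}d$, this is at most $m'/2$ for a large enough absolute constant $C_0$. ∎

### A.5 Proof of Proposition 10

By embedding, we may assume that $d$ is large enough for Lemma 11. A ladder of size $\beta m$ is $\beta$-tame. Apply the lemma $i=\lfloor\log_2(m/2)/n\rfloor$ times. This gives a $2^{-i}\beta$-tame ladder of length $m'\ge2$. Condition (L1) at its first point gives $m'-1\le2^{-i}\beta m'$. Hence $\beta\ge2^{i-1}\ge m^{1/n}/8$. ∎

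### A.6 Proof of Proposition 12

Let $\lambda=1+1/p$, $q=32p$, and $D=2p\lceil\log_2(128p^2)\rceil$. Then $\lambda^{D/2}\ge128p^2$. For $0\le k\le\log_2m$, let $t_k$ be the $k$-th binary digit of $t$, and let $h_k(t)=\lfloor t/2^{k+1}\rfloor\bmod q$. In $\mathbb R^2\times\mathbb R^q$, with basis vectors indexed from zero, define
$$\alpha^k(t)=\big(e_{t_k}/(4p),\ -t_k\,e_{h_k(t)}\big),\qquad\beta^k(s)=\big(e_{1-s_k},\ (1-s_k)\,e_{h_k(s)}\big).$$
These vectors depend only on the digits in positions $k$ and higher. Also $\langle\alpha^k(t),\beta^k(s)\rangle=R_k/(4p)-N_k$, where
$$R_k=\mathbf 1\{t_k\ne s_k\},\qquad N_k=\mathbf 1\{t_k=1,\ s_k=0,\ h_k(t)=h_k(s)\}.$$

Take $D$ orthogonal copies of this space, and place level $k$ in copy $k\bmod D$. For $j\ne k$ with $j\equiv k\pmod D$, put $c_{jk}(t,s)=\lambda^{(j+k)/2}\langle\alpha^j(t),\beta^k(s)\rangle$. With the last two sums running over such pairs, define
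$$M(t,s)=\frac14+\Big\langle\sum_k\lambda^{k/2}\alpha^k(t),\sum_k\lambda^{k/2}\beta^k(s)\Big\rangle-\sum_{j>k}c_{jk}(s,s)-\sum_{j<k}c_{jk}(t,t).$$
Let $S=\sum_k\lambda^{k/2}\le Cp\,m^{1/p}$. The two vectors in the inner product have norm at most $2S$. The other terms form a function of $s$ plus a function of $t$, each of magnitude at most $2S^2$. Two more coordinates, with entries at most $2S$, represent these terms. This gives the stated dimension and norms.

Now write
$$M(t,s)=\frac14+\sum_k\lambda^k\Big(\frac{R_k}{4p}-N_k\Big)+E(t,s),$$
where $E$ collects the corrected cross terms. We have $M(s,s)=1/4$. For $s\ne t$, let $k_0$ be the highest position in which they differ. A corrected cross term vanishes if $\max(j,k)>k_0$, and otherwise has magnitude at most $2\lambda^{(j+k)/2}$. Therefore
$$|E(t,s)|\le4\sum_{j\le k_0}\lambda^j\sum_{i\ge1}\lambda^{-iD/2}\le16p\,\lambda^{k_0-D/2}\le\frac{\lambda^{k_0}}{8p}.$$

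If $s<t$, then $N_{k_0}=1$, and $R_k=0$ for $k>k_0$. Hence
$$M(t,s)\le\frac14+\frac{\lambda^{k_0+1}-1}4-\lambda^{k_0}+\frac{\lambda^{k_0}}{8p}<0.$$

For the second claim, $R_{k_0}=1$ implies $M(t,s)\ge\frac14+\sum_k\lambda^k\big(R_k/(8p)-N_k\big)$. Fix $k$ and let $t$ range over $(j,s]$, an interval of length $\ell=s-j$. If $N_k=1$, then $\lfloor t/2^{k+1}\rfloor=\lfloor s/2^{k+1}\rfloor-iq$ for some $i\ge1$. This forces $\ell>(iq-1)2^{k+1}\ge iq2^k$. Each $i$ accounts for at most $2^k$ values of $t$, so $\sum_tN_k\le\ell/q$.

If this sum is nonzero, then $\ell\ge2^{k+1}$, and so $\sum_tR_k\ge2^k\lfloor\ell/2^{k+1}\rfloor\ge\ell/4$. In all cases, $\sum_t\big(R_k/(8p)-N_k\big)\ge0$. The claim follows. ∎

### A.7 Proof of Theorem 8

**Upper bound.** Let $b=\lceil T^{2/3}\rceil$, $k=\lceil T/b\rceil$, and $t_i=\min\{ib,T\}$. For $i\in[k]$, define
$$\hat a_i(w)=F_{t_i}-F_{t_{i-1}}-\langle G_{t_i}-G_{t_{i-1}},w\rangle,\qquad\delta_i=\min_{0\le j<i}\hat a_i(w_{t_j}).$$
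Then $|\hat a_i|\le2b$ on $\mathcal C$. On the block $(t_{i-1},t_i]$, take as comparator a leader that attains $\delta_i$. Lemma 5 gives
$$\mathrm{Reg}_T\le\sum_{i=1}^k\delta_i+CT^{2/3}.$$

Group consecutive blocks, closing a group as soon as the sum of its $\delta_i$ is at least $b$. A closed group has sum below $3b$, and the leftover blocks have sum below $b$. If there are $m$ closed groups, then $\sum_i\delta_i\le(3m+1)b$.

To each closed group, assign the leader at its end and the sum of its functions $\hat a_i/b$. Condition (L1) holds by construction. Condition (L2) holds because
$$\sum_{i=j+1}^l\hat a_i(w_{t_l})=\langle G_{t_j},w_{t_l}\rangle-F_{t_j}\le0.$$
This ladder has size at most $2k$. By Proposition 10, $m\le(16k)^{n/(n+1)}$. Hence $\mathrm{Reg}_T\le CT^{1-1/(3n+3)}$, as claimed.

**Lower bound.** For bounded $d$, the claim follows from $\mathcal R_d(T)\ge c\sqrt T$ by enlarging $C$. Otherwise, apply Proposition 12 with $m=\lfloor T/2\rfloor$ and $p=\lfloor c\sqrt{d/\ln d}\rfloor\ge1$, so that the vectors fit in $\mathbb R^{d-1}$. Rescale them so that $\|\alpha_t\|\le1$ and $\|\beta_s\|\le1/2$. The rescaled matrix satisfies
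$$\sum_{t=j+1}^sM(t,s)\ge2\epsilon(s-j),\qquad\text{where }\epsilon\ge c\,p^{-2}m^{-2/p}.$$

Let $c_s=\epsilon s-\sum_{t\le s}M(t,s)$, which lies in $[-m/2,0)$. Put $v_s=(\beta_s,c_s/m)$ and $\mathcal C=\mathrm{conv}(0,v_1,\dots,v_m)\subseteq\mathbb B$. The first $m$ rounds have gain $e_d$, and the origin is their unique leader. Round $m+t$ has gain $(\alpha_t,0)$ for $t\in[m]$. A remaining round, if any, has gain zero.

After round $m+j$, the point $v_j$ has score $\epsilon j$. For $s>j$, the point $v_s$ has score
$$\epsilon s-\sum_{t=j+1}^sM(t,s)\le\epsilon j-\epsilon(s-j)<\epsilon j.$$
Thus $P_{m+j}\subseteq\mathrm{conv}(0,v_1,\dots,v_j)$, however ties are broken. Since $M(j+1,s)\le0$ for $s\le j$, the learner never has a positive gain. The point $v_m$ gains $\epsilon m$ in total. The regret is therefore at least $\epsilon m\ge c\,d^{-1}T^{1-2/p}$. ∎
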